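# A Deterministic Primal-Dual Interior-Point Algorithm for Second-Order Cone Optimization with One Projection or One Sparse Approximator per Large Update

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic large-update method for conic problems with $n$ variables and $N$ second-order cones. From a start in a wide neighborhood of the central path, with barrier parameter 1, it needs $O(\log\frac N\epsilon)$ iterations. The bound of Bai, Wang and Roos is $O(\sqrt N\log N\log\frac N\epsilon)$. If the path is weighted by the cone dimensions, $n$ replaces $N$ in our bound, and an iteration costs one projection matrix plus $O(n^2\log n)$ operations. If the cones are small and the scaled constraints have a sparse approximator in the maximum norm, no matrix has to be inverted. Combined with known randomized graph routines, this solves polynomially scaled conic flow problems on $M$ arcs in $M\log^{O(1)}M$ operations, with high probability. Exact minimum-cost flow with polynomially bounded integer data is a special case. All operations are counted in exact real arithmetic, with square roots and exponentials.

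**Keywords:** second-order conic optimization, large-update method, kernel function, derandomization, minimum-cost flow.

**AMS Subject Classification:** 90C25, 90C51, 90C35

## 1 Introduction

In second-order conic optimization (SOCO) one solves the pair of problems

$$(P)\quad \min\{c^Tx: Ax=b,\ x\in\mathcal K\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\}.$$

Here $A\in\mathbf R^{m\times n}$ has rank $m$, and $\mathcal K=\mathcal K^1\times\dots\times\mathcal K^N$ with

$$\mathcal K^j=\{(u_1;\bar u)\in\mathbf R\times\mathbf R^{n_j-1}: u_1\ge\|\bar u\|\}.$$

We allow $n_j=1$, so linear optimization (LO) is included. Since $s$ determines $y$, we work with the pair $(x,s)$ only.

A large-update interior-point method reduces the barrier parameter by a constant factor and then restores centrality. Peng, Roos and Terlaky [17] showed that $O(\sqrt N\log N)$ Newton-type steps per update suffice. Bai, Wang and Roos [2] analyzed a two-parameter family of kernel functions and obtained the same count, which gives $O(\sqrt N\log N\log\frac N\epsilon)$ iterations in total. For linear complementarity problems, Ai and Zhang [1] removed the extra logarithm while staying in a wide neighborhood. Lee and Sidford [12] replaced $\sqrt N$ by $\sqrt m$ for LO, up to logarithms. Song and Zhang [23] extended this to semidefinite constraints.

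A second line of work keeps the square root and makes the steps cheap on average. This was done by Cohen, Lee and Song [6], deterministically by van den Brand [3], and for SOCO by Wei and Ye [24]. When $N$ is of order $n$, these bounds contain, besides the cost $n^\omega$ of matrix multiplication, terms $n^{2+\delta}$ with a fixed $\delta>0$.

The work closest to ours is that of Jiang, Kyng and Zöcklein [9], who removed such terms for LO. Their method has $O(\log\frac n\epsilon)$ long steps. Each takes one inversion and a randomized computation of expected cost $O(n^2\log^4n)$.

We prove the following results. The starting point is assumed to lie in the neighborhood of Section 2.3, and in the first two items the initial barrier parameter is 1.

1. One step of size $\frac12$ per update suffices. For the usual central path this gives $O(\log\frac N\epsilon)$ iterations (Theorem 5.1).
2. For the path weighted by the cone dimensions, every SOCO problem is solved *deterministically* in $O((n^\omega+n^2\log n)\log\frac n\epsilon)$ operations (Theorem 5.2). So the bound of [9] holds without randomization, with fewer logarithms, and for cones of any dimension.
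3. For small cones, the projection matrix can be replaced by a sparse approximator of the constraints, if one is available. When its sparsity and quality are polylogarithmic, the rest of the iteration has nearly linear cost (Theorem 5.4).
4. Polynomially scaled conic flow problems on $M$ arcs are solved with high probability in $M\log^{O(1)}M$ operations. So is minimum-cost flow with polynomially bounded integer data, for which we construct the starting point (Section 5.4). The best earlier bound known to us is $M^{1+o(1)}$ [4, 5]. Unlike those papers, we do not analyze finite precision.

Our search direction is more expensive than that of [2], so item 1 should be read together with items 2 and 3. For a dense problem with $m$ proportional to $n$, an iteration in item 2 costs as much as one Newton step, up to at most a logarithmic factor.

Several ingredients are borrowed. From [9] we take the idea of freezing one projection and applying mirror descent to a co-coercive centering equation, with large coordinates visited more often. The residual of that equation is the one of Douglas–Rachford splitting [13]. Mirror descent with averaging goes back to [15], hyperbolic potentials appear in [6, 8], and logarithmic coordinates on symmetric cones in [19]. Lazy updating starts with Karmarkar [11]. Our approximators generalize Sherman's congestion approximators [22].

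What we add is a deterministic rule for visiting the cones, and an energy inequality that controls both the progress and the work. We also show that this inequality survives when the constraints are relaxed by auxiliary variables.

Section 2 defines the direction and the algorithm. Section 3 studies the potential function, and Section 4 analyzes one iteration. The complexity bounds are derived in Section 5, and Section 6 contains some remarks.

We write $u^j$ for the $j$-th block of $u$, and $u\succeq u'$ if $u-u'$ lies in the cone. The norm $\|\cdot\|$ is the Euclidean norm or the induced operator norm. An *operation* is an exact arithmetic operation, comparison, square root or exponential of real numbers. The number $\omega$ is any exponent such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations.

## 2 Preliminaries

### 2.1 Algebraic properties of second-order cones

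Consider a single cone, with unit element $e=(1;0)$. A vector $u=(u_1;\bar u)$ has the spectral decomposition $u=\lambda_1z^1+\lambda_2z^2$, where

$$\lambda_{1,2}=u_1\pm\|\bar u\|,\qquad z^{1,2}=\tfrac12\left(1;\pm\bar u/\|\bar u\|\right).$$

If $\bar u$ is zero or absent, we take $z^1=z^2=e/2$. A scalar function acts by $f(u)=f(\lambda_1)z^1+f(\lambda_2)z^2$. In particular $\exp u$ is interior to the cone, its inverse is $\exp(-u)$, and $(\exp u)^T\exp(-u)=1$. Both eigenvalues are $\sqrt2$-Lipschitz functions of $u$.

For a vector with several blocks, functions act blockwise, and $\|u\|_\infty$ denotes the largest absolute eigenvalue. This is a norm, and $-\|u\|_\infty e\preceq u\preceq\|u\|_\infty e$. For scalar blocks it is the ordinary maximum norm.

**Lemma 2.1** *If $f$ is $L$-Lipschitz on an interval containing the eigenvalues of $u$ and $u'$, then $\|f(u)-f(u')\|\le L\|u-u'\|$.*

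**Proof:** The numbers $\pi_{ik}=(z^i)^Tz'^k$ are nonnegative, and their row and column sums equal $\frac12$. Since $\|f(u)\|^2=\frac12\sum_if(\lambda_i)^2$, we get

$$\|f(u)-f(u')\|^2=\sum_{i,k}\pi_{ik}\left(f(\lambda_i)-f(\lambda'_k)\right)^2.$$

Compare this with the same identity for $f(t)=t$. □

**Lemma 2.2** *On the interior of the cone, the map $u\mapsto u^{-1}$ is order-reversing and convex with respect to $\succeq$.*

**Proof:** Take traceless symmetric matrices $S_i$ with $S_iS_k+S_kS_i=2\delta_{ik}I$, as in the Clifford representation [21]. The linear map $u\mapsto u_1I+\sum_{i\ge2}u_iS_i$ preserves the set of eigenvalues and maps inverses to inverses. Both properties are classical for positive definite matrices. □

### 2.2 Re-scaling the cone

Let $(x,s)$ be strictly feasible. Its Nesterov–Todd scaling [16] is the block diagonal, symmetric positive definite automorphism $W$ of $\mathcal K$ with $Wx=W^{-1}s$. An explicit formula is in [2, Lemma A.4]. Since $W$ is the quadratic representation of an interior point, one has (see [7])

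$$(Wu)^{-1}=W^{-1}u^{-1},\qquad \|W^{\pm1}\|^2=\|W^{\pm2}e\|_\infty. \tag{1}$$

Fix weights $w_j\ge1$. The choices of interest are $w_j=1$ and $w_j=n_j$. Put

$$r=\sum_{j=1}^Nw_j,\qquad \Omega=\operatorname{diag}(w_jI_{n_j}),\qquad \langle u,u'\rangle=u^T\Omega u',\qquad \|u\|_w^2=\langle u,u\rangle.$$

For a barrier parameter $\mu>0$ define

$$v=(\mu\Omega)^{-1/2}Wx=(\mu\Omega)^{-1/2}W^{-1}s,\qquad \bar A=AW^{-1}\Omega^{1/2},\qquad \mathcal L=\ker\bar A.$$

Orthogonality will refer to $\langle\cdot,\cdot\rangle$. If $d_x\in\mathcal L$ and $d_s\in\mathcal L^\perp$, then

$$x^+=(\mu\Omega)^{1/2}W^{-1}\left(v+\tfrac12d_x\right),\qquad s^+=(\mu\Omega)^{1/2}W\left(v+\tfrac12d_s\right) \tag{2}$$

satisfy the linear constraints of $(P)$ and $(D)$. Moreover $(x^+)^Ts^+=\mu\langle v+\frac12d_x,v+\frac12d_s\rangle$.

### 2.3 The central path and its neighborhood

The weighted $\mu$-center is the strictly feasible pair with $s=\mu\Omega x^{-1}$. Fix a constant $\tau\ge3$, on which all implied constants may depend. Let $\mathcal N(\mu)$ be the set of strictly feasible pairs with

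$$s\succeq\tfrac14\mu\Omega x^{-1},\qquad x^Ts\le\tau r\mu. \tag{3}$$

By (1), these conditions say that $v\succeq\frac12e$ and $\|v\|_w^2\le\tau r$.

We assume that a pair in $\mathcal N(\mu^0)$ is given. For $w_j=1$ this covers the starting points in the best large-update bound of [2]. There the kernel is $\frac{t^2-1}2+\frac{t^{-q}-1}q$ with $q=\Theta(\log N)$, and its sum over the eigenvalues of $v$ is $O(N)$. Hence these eigenvalues are bounded below by a positive constant, and $\|v\|^2=O(N)$. After multiplying $\mu^0$ by a constant, (3) holds with a constant $\tau$.

For other weights, a self-dual embedding [14] allows one to prescribe the start $x^j=s^j=\sqrt{w_j}\,e^j$ in the usual way.

### 2.4 The search direction

We allow the subspace $\mathcal L$ to be replaced by a larger one on which it is easier to project.

**Definition 2.3** *An extension of $\mathcal L$ of quality $\kappa\ge1$ is a subspace $\mathcal M\subseteq\mathbf R^n\times\mathbf R^k$ containing $\mathcal L\times\{0\}$, together with a repair procedure. Given $(u;u_0)\in\mathcal M$, this procedure returns $u'\in\mathcal L$ with $\|u'-u\|_\infty\le\kappa\|u_0\|_\infty$.*

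The *trivial extension* has $k=0$, $\mathcal M=\mathcal L$, $u'=u$ and $\kappa=1$.

We treat the $k$ auxiliary coordinates as scalar blocks $j=N+1,\dots,N+k$, with $w_j=1$ and $v^j=0$. They do not contribute to $r$. Let $\Pi$ be the orthogonal projection onto $\mathcal M^\perp$, and put

$$\Gamma=2\tau r,\qquad T=16\kappa\lceil\log(\kappa\Gamma)\rceil.$$

The direction is produced by a *relaxation* that runs over a time interval $[0,T]$. Its state is a vector $\eta\in\mathbf R^{n+k}$ and a stored copy $\tilde\eta$, both initially zero. The stored copy determines

$$\begin{aligned}
\tilde x^j&=\exp\tilde\eta^j,& \tilde s^j&=\exp(-\tilde\eta^j)&&(j\le N),\\
\tilde x^j&=0,& \tilde s^j&=-2\sinh\tilde\eta^j&&(j>N),
\end{aligned}$$

and

$$g=\tilde x+\tilde s-2v,\qquad F=\Pi g-(\tilde s-v).$$

These definitions give

$$\tilde x-\tilde s=2\sinh\tilde\eta,\qquad \langle\tilde x,\tilde s\rangle=r, \tag{4}$$

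$$\tilde x-v-F=g-\Pi g\in\mathcal M,\qquad \tilde s-v+F=\Pi g\in\mathcal M^\perp. \tag{5}$$

So $F$ measures the infeasibility of the perfectly centered pair $(\tilde x,\tilde s)$.

The state moves according to

$$\frac{d\eta}{dt}=-F.$$

At certain moments a block is *refreshed*, meaning that $\tilde\eta^j:=\eta^j$. Between refreshes $F$ is constant. Thus $\eta$ is piecewise linear and can be followed exactly.

For one block let $\phi(u)=\cosh\lambda_1+\cosh\lambda_2$. Let $t_j$ be the time of the latest refresh of block $j$, initially 0. We call a schedule with finitely many refreshes *admissible* if, at all times $t$ and for all blocks $j$,

$$6\,(t-t_j)\,\phi(\tilde\eta^j)\le1,\qquad \|\eta^j-\tilde\eta^j\|\le\tfrac14. \tag{6}$$

Two admissible schedules are constructed in Section 5.

From now on a bar over $g$, $F$, $x$ or $s$ denotes the average over $[0,T]$ of $g$, $F$, $\tilde x$ or $\tilde s$. The search direction is

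$$d_x=\text{the repair of }\bar g-\Pi\bar g,\qquad d_s=\text{the first $n$ coordinates of }\Pi\bar g. \tag{7}$$

Then $d_x\in\mathcal L$. Also $d_s\in\mathcal L^\perp$, because $\mathcal M\supseteq\mathcal L\times\{0\}$.

For the trivial extension $d_x+d_s=\bar g$. With unit weights this is the Newton system of [2], in which the right-hand side $-\psi'(v)$ has been replaced by $\bar g$.

### 2.5 The primal-dual algorithm

```
Input:
  weights w_j ≥ 1, a threshold τ ≥ 3, an accuracy ε > 0;
  μ⁰ > 0 and a pair (x⁰, s⁰) in N(μ⁰).
begin
  x := x⁰;  s := s⁰;  μ := μ⁰;
  while τ r μ > ε do
  begin
    μ := 3μ/4;
    compute W and v, and choose an extension of L;
    run the relaxation on [0, T] with an admissible schedule;
    compute (d_x, d_s) from (7);
    (x, s) := (x⁺, s⁺) as in (2);
  end
end
```

Figure 1: Algorithm

If $(x,s)\in\mathcal N(\mu)$ before $\mu$ is reduced, then afterwards

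$$v\succeq\tfrac12e\ \text{ on the blocks } j\le N,\qquad \|v\|_w^2\le\tfrac43\tau r,\qquad \|v\|_w^2+r\le\Gamma. \tag{8}$$

We assume (8) in the analysis of an iteration.

## 3 Properties of the potential function

We measure the state by

$$\Psi(\eta)=\sum_{j=1}^{N+k}w_j\left(\phi(\eta^j)-2\right)\ge0.$$

Apart from the weights and a factor $\frac12$, this is the barrier function of the kernel $\psi(t)=t+t^{-1}-2$, evaluated at $\exp\eta$. That kernel is the member $p=0$, $q=1$ of the family in [2].

**Lemma 3.1** *The following statements hold.*

*(i) $\nabla\phi(u)=2\sinh u$ and $\phi(u)=e^T(\exp u+\exp(-u))$.*

*(ii) $\|\eta\|_\infty\le\log(2\Psi(\eta)+2)$.*

*(iii) If $\|u-\tilde u\|\le\frac14$, then $\phi(\tilde u)\le\frac32\phi(u)$ and*

$$\|2\sinh u-2\sinh\tilde u\|\le3\phi(\tilde u)\|u-\tilde u\|.$$

**Proof:** Part (i) follows from $\phi(u)=2\cosh u_1\cosh\|\bar u\|$ and the spectral decomposition.

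For (ii), use $w_j\ge1$ and $\phi(u)-2\ge\frac12\exp\|u\|_\infty-1$.

In (iii), corresponding eigenvalues differ by at most $\sqrt2/4$. Such a shift changes $\cosh$ by a factor of at most $\exp(\sqrt2/4)<\frac32$, which gives the first claim. It also shows that the derivative of $2\sinh$ is at most $3\cosh\|\tilde u\|_\infty\le3\phi(\tilde u)$ on an interval containing all four eigenvalues. Now apply Lemma 2.1. □

The next lemma bounds the error caused by using the stored copy. Put $z=2\sinh\eta$ and $\tilde z=2\sinh\tilde\eta$.

**Lemma 3.2** *If the schedule is admissible on $[0,t]$, then*

$$\int_0^t\|z-\tilde z\|_w^2\le\frac14\int_0^t\|F\|_w^2.$$

**Proof:** Fix $j$ and cut $[0,t]$ at the refreshes of block $j$. On each resulting interval $I$, the number $\phi_j=\phi(\tilde\eta^j)$ is constant, and $\eta^j=\tilde\eta^j$ at the left end. Lemma 3.1(iii) and the Cauchy–Schwarz inequality give, throughout $I$,

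$$\|z^j-\tilde z^j\|^2\le9\phi_j^2\left(\int_I\|F^j\|\right)^2\le9\phi_j^2\,|I|\int_I\|F^j\|^2.$$

Integrate over $I$, and note that $9\phi_j^2|I|^2\le\frac14$ by (6). Then multiply by $w_j$ and sum over all intervals and blocks. □

## 4 Analysis of one iteration

### 4.1 The energy inequality

**Lemma 4.1** *If the schedule is admissible on $[0,t]$, then*

$$\Psi(\eta(t))+\int_0^t\langle v,\tilde x+\tilde s\rangle+\frac12\int_0^t\|F\|_w^2\ \le\ t\left(\|v\|_w^2+r\right)\ \le\ \Gamma t. \tag{9}$$

*All three terms on the left are nonnegative.*

**Proof:** The two vectors in (5) are orthogonal. Expanding their inner product and using (4), we obtain

$$0=r+\|v\|_w^2-\langle v,\tilde x+\tilde s\rangle+\langle F,\tilde z\rangle-\|F\|_w^2.$$

Between refreshes, Lemma 3.1(i) therefore gives

$$\frac{d}{dt}\Psi(\eta)=-\langle z,F\rangle=r+\|v\|_w^2-\langle v,\tilde x+\tilde s\rangle-\|F\|_w^2+\langle\tilde z-z,F\rangle.$$

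The function $\Psi(\eta(t))$ is continuous and vanishes at $t=0$. By Lemma 3.2 and Cauchy–Schwarz, the integral of the last term is at most $\frac12\int_0^t\|F\|_w^2$. This proves (9).

The second term in (9) is nonnegative because $v$ vanishes on the auxiliary blocks, while $v^j,\tilde x^j,\tilde s^j\in\mathcal K^j$ on the others. □

**Corollary 4.2** *For an admissible schedule on $[0,T]$ one has $\|\bar F\|_\infty\le\frac1{4\kappa}$ and $\langle v,\bar x+\bar s\rangle\le\|v\|_w^2+r$.*

**Proof:** The second claim is immediate from (9).

For the first, note that $\bar F=-\eta(T)/T$. Put $a=\kappa\Gamma\ge6$. By Lemma 3.1(ii) and (9),

$$\|\eta(T)\|_\infty\le\log(2\Gamma T+2)=\log(32a\lceil\log a\rceil+2)\le4\log a\le\frac T{4\kappa}.\qquad\square$$

### 4.2 The effect of the step

**Lemma 4.3** *The pair $(x^+,s^+)$ belongs to $\mathcal N(\mu)$ for the reduced value of $\mu$.*

**Proof:** Write $\bar g-\Pi\bar g=(u;u_0)$. Averaging (5) shows that $u_0$ is the auxiliary part of $-\bar F$. So the repair error $h=d_x-u$ satisfies $\|h\|_\infty\le\frac14$, by Corollary 4.2.

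In the rest of the proof we restrict all vectors to the blocks $j\le N$. By (5),

$$d_x=\bar x-v-\bar F+h,\qquad d_s=\bar s-v+\bar F.$$

Since $v\succeq\frac12e$ and $\|\bar F\|_\infty\le\frac14$, it follows that

$$\hat x:=v+\tfrac12d_x=\tfrac12\bar x+\tfrac12(v-\bar F+h)\succeq\tfrac12\bar x,$$

$$\hat s:=v+\tfrac12d_s=\tfrac12\bar s+\tfrac12(v+\bar F)\succeq\tfrac12\bar s.$$

Hence the new pair is strictly feasible.

At every moment $\tilde s=\tilde x^{-1}$. Lemma 2.2 therefore yields

$$\hat s\succeq\tfrac12\bar s\succeq\tfrac12\bar x^{-1}\succeq\tfrac14\hat x^{-1}.$$

By (1) and (2), this is the first condition in (3).

For the second condition we use $\langle d_x,d_s\rangle=0$, Corollary 4.2 and (8):

$$\begin{aligned}
\langle\hat x,\hat s\rangle&=\|v\|_w^2+\tfrac12\langle v,d_x+d_s\rangle=\tfrac12\langle v,\bar x+\bar s\rangle+\tfrac12\langle v,h\rangle\\
&\le\tfrac12\left(\|v\|_w^2+r\right)+\tfrac18\langle v,e\rangle\le\left(\tfrac23\tau+\tfrac12+\tfrac18\sqrt{\tfrac43\tau}\right)r.
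\end{aligned}$$

For $\tau\ge3$ the last bracket is at most $(\frac23+\frac16+\frac1{12})\tau<\tau$. □

## 5 Iteration bounds and complexity

### 5.1 The number of iterations

**Theorem 5.1** *Let $(x^0,s^0)\in\mathcal N(\mu^0)$ and $0<\epsilon<\tau r\mu^0$. For any choice of extensions and admissible schedules, the algorithm stops after at most*

$$\left\lceil4\log\frac{\tau r\mu^0}{\epsilon}\right\rceil$$

*iterations, at a strictly feasible pair with $x^Ts\le\epsilon$. For $w_j=1$ and $\mu^0=1$ this bound is $O(\log\frac N\epsilon)$.*

**Proof:** By Lemma 4.3 and induction, $(x,s)\in\mathcal N(\mu)$ after every iteration, so $x^Ts\le\tau r\mu$. Each iteration lowers $\log\mu$ by $\log\frac43>\frac14$. □

### 5.2 Complexity for general problems

Here we use the trivial extension. We refresh a block as soon as one of its two inequalities in (6) becomes an equality. Simultaneous refreshes are carried out in any order.

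**Theorem 5.2** *This schedule is admissible. If block $j$ is refreshed $R_j$ times in an iteration, then*

$$\sum_{j=1}^Nw_jR_j\le16\,\Gamma T=O(r\log2r).$$

*An iteration takes $O\big(n^\omega+n\sum_jn_jR_j\big)$ operations. In particular, with $w_j=n_j$ and the hypotheses of Theorem 5.1, the algorithm reaches $x^Ts\le\epsilon$ deterministically in*

$$O\left(\left(n^\omega+n^2\log n\right)\left\lceil\log\frac{\tau n\mu^0}\epsilon\right\rceil\right)$$

*operations.*

**Proof:** Consider the process up to any given refresh at a time $t\le T$. The schedule is admissible so far, so (9) applies.

A refresh caused by the first inequality in (6) ends an interval on which $\int\phi(\tilde\eta^j)=\frac16$. By Lemma 3.1(i) and $e\preceq2v$, the weighted number of such refreshes is at most

$$6\int_0^t\langle e,\tilde x+\tilde s\rangle\le12\int_0^t\langle v,\tilde x+\tilde s\rangle\le12\,\Gamma T.$$

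A refresh caused by the second inequality ends an interval on which $\int\|F^j\|\ge\frac14$. The weighted number of these is at most

$$4\int_0^t\sum_jw_j\|F^j\|\le4\sqrt{rT}\left(\int_0^t\|F\|_w^2\right)^{1/2}\le4T\sqrt{2r\Gamma}\le4\,\Gamma T.$$

These bounds do not depend on $t$. So the process reaches $T$ after finitely many refreshes, and the stated count holds.

The matrices $W$ and

$$\Pi=\Omega^{-1}\bar A^T(AW^{-2}A^T)^{-1}\bar A$$

are computed once per iteration, in $O(n^\omega)$ operations. We store $\eta$, $\tilde\eta$, $g$, $F$ and $\int g$ explicitly.

The time of the next refresh is found from one linear and one quadratic equation per block. Finding it and advancing the stored vectors takes $O(n)$ operations. A refresh of block $j$ changes $g$ and $\tilde s$ in that block only. So $F$ is updated from $n_j$ columns of $\Pi$, in $O(nn_j)$ operations. Evaluating (7) and (2) costs $O(n^2)$.

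For $w_j=n_j$ we have $r=n$ and $\sum_jn_jR_j=O(n\log2n)$. The last claim now follows from Theorem 5.1. □

With $w_j=1$, a cone is refreshed $O(\log 2N)$ times per barrier update on average. In the bound of [2], every cone is processed $O(\sqrt N\log N)$ times per update, each time with a new Newton matrix. If the cones have comparable dimensions, unit weights already give the cost $O(n^\omega+n^2\log2N)$ per iteration.

### 5.3 Complexity with a sparse approximator

In the remainder of Section 5 we take $w_j=1$.

**Definition 5.3** *Let $\ell\ge2$ be an integer and $\beta\ge1$. An $(\ell,\beta)$-approximator of $\mathcal L$ consists of a matrix $B$ and a procedure with the following properties.*

*(i) $Bu=0$ for all $u\in\mathcal L$.*

*(ii) Every column of $B$ has at most $\ell$ nonzero entries, and every row has 1-norm at most 1.*

*(iii) Given $u\in\mathbf R^n$, the procedure returns $u'\in\mathcal L$ with $\|u'-u\|_\infty\le\beta\|Bu\|_\infty$, where $\|Bu\|_\infty$ is the ordinary maximum norm.*

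**Theorem 5.4** *Suppose that all $n_j\le\ell$ and that an $(\ell,\beta)$-approximator of the current subspace $\mathcal L$ is given. Then an iteration can be carried out with one call of its procedure and*

$$O\left(n\,\beta^2\ell^9\log^3(n\ell\beta)\right)$$

*further operations, all deterministic.*

**Proof:** We construct an extension and a schedule, count the refreshes, and then describe the implementation.

*The extension.* Delete the zero rows of $B$. Lemma A.1 gives a sparse matrix $C=(B\ \ E)$ with $k\le n\ell^2$ additional columns and $CC^T=\ell I$. Take $\mathcal M=\ker C$, so that $\Pi=C^TC/\ell$.

This subspace contains $\mathcal L\times\{0\}$. If $(u;u_0)\in\mathcal M$, then

$$\|Bu\|_\infty=\|Eu_0\|_\infty\le2\ell\|u_0\|_\infty.$$

So the procedure of the approximator makes $\mathcal M$ an extension of quality $\kappa=2\ell\beta$. With $\Lambda=\log(n\ell\beta)$ we have $T=O(\ell\beta\Lambda)$.

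*The schedule.* Put $q=Cg/\ell$. Let $C_i^j$ be the part of row $i$ in block $j$, written as a column vector. A block contains at most $\ell^2$ nonzero entries of $C$, and

$$F^j=\sum_iq_iC_i^j-(\tilde s^j-v^j). \tag{10}$$

We refresh block $j$ as soon as one of the following equalities holds:

$$\text{(a)}\quad(t-t_j)\left(6\phi(\tilde\eta^j)+8\|\tilde s^j-v^j\|\right)=1,$$

$$\text{(b)}\quad\|C_i^j\|\int_{t_j}^t|q_i|=\frac1{8\ell^2}\quad\text{for some row } i.$$

Rule (a) ensures the first inequality in (6). By (10), the two rules together give $\|\eta^j-\tilde\eta^j\|\le\frac18+\frac18$, which is the second.

*The number of refreshes.* As before, (9) applies up to any given refresh. Put

$$S=N+k+\Gamma T=O(n\ell^2\beta\Lambda).$$

By Lemma 3.1(iii) and (9), at all times

$$\sum_j\phi(\tilde\eta^j)\le\tfrac32\left(\Psi(\eta)+2(N+k)\right)\le3S.$$

Every block satisfies $\|\tilde x^j\|+\|\tilde s^j\|\le\sqrt2\,\phi(\tilde\eta^j)$. Also $\sum_j\|v^j\|\le\sqrt{N\Gamma}\le S$. So the brackets in (a) sum to $O(S)$, and rule (a) causes $O(ST)$ refreshes.

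The same estimates give $\|g\|_1=O(\sqrt\ell\,S)$. The columns of $C$ have 1-norm at most $\ell$, so $\|q\|_1\le\|g\|_1$. Its rows have 1-norm at most $2\ell$. Hence the number of refreshes caused by (b) is at most

$$8\ell^2\int\sum_i|q_i|\sum_j\|C_i^j\|\le16\ell^3\int\|q\|_1=O(\ell^{7/2}ST).$$

So the schedule is admissible on $[0,T]$, with $O(n\beta^2\ell^7\Lambda^2)$ refreshes.

*The implementation.* The vectors $\eta$ and $F$ are not stored.

For each row $i$ we store $q_i$, the time of its latest change, and the values at that time of

$$I_i(t)=\int_0^tq_i,\qquad \Theta_i(t)=\int_0^t|q_i|.$$

For each block we store $t_j$, $\tilde\eta^j$, and the integrals of $\tilde s^j-v^j$ and $g^j$ up to $t_j$. All integrands are constant between changes, so the current value of any of these integrals is available at once. By (10),

$$\eta^j(t)=\int_0^t(\tilde s^j-v^j)-\sum_iI_i(t)\,C_i^j$$

can be evaluated in $O(\ell^2)$ operations.

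Each row $i$ has a priority queue with the thresholds $\Theta_i(t_j)+1/(8\ell^2\|C_i^j\|)$ of the blocks that it meets. A global priority queue holds the deadlines from (a). It also holds, for each row, the time at which $\Theta_i$ will reach its smallest threshold at the present speed $|q_i|$. The minimum of the global queue is the time of the next refresh.

A refresh affects at most $\ell^2$ rows and $O(\ell^2)$ queue entries, so it costs $O(\ell^2\Lambda)$ operations. Multiplying by the number of refreshes gives the stated bound. This bound also covers the initialization, the scaling, and the sparse products in (7). The repair in (7) is the one call of the procedure. □

### 5.4 Complexity for network problems

Consider a connected directed graph with $M$ arcs. We call $(P)$ a *conic flow problem* if its cones are distributed among the arcs as follows. The variables $x^a$ of arc $a$ have total dimension at most a constant $D$. The constraints consist of local equations $A_ax^a=b_a$, and of prescribed net outflows at the nodes for the flow $f_a=\gamma_a^Tx^a$. This format includes capacities, linear and convex quadratic costs, and costs such as $\sqrt{1+f_a^2}$.

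The problem is *polynomially scaled* if the following numbers lie between $M^{-O(1)}$ and $M^{O(1)}$: the accuracy $\epsilon$, the eigenvalues of $x^0$ and $s^0$, and the norm of each functional $\gamma_a$ restricted to $\ker A_a$.

We use a known result on undirected graphs with capacities $\rho_a$. A *demand* is a vector $d$ of net outflows with sum zero. The *congestion* of a flow is $\max_a|f_a|/\rho_a$. For a node set $U$, let $\rho(\partial U)$ be the total capacity of the edges with exactly one end in $U$.

**Lemma 5.5 (Räcke, Shah and Täubig [20]; Peng [18])** *For a connected undirected graph with $M$ edges and polynomially bounded capacity ratio, each of the following tasks can be solved with high probability in $M\log^{O(1)}M$ time.*

*(i) Find a family $\mathcal U$ of proper node sets, with each node in $\log^{O(1)}M$ of them, that has the following property. Every demand with $|d(U)|\le\rho(\partial U)$ for all $U\in\mathcal U$ can be routed with congestion $\log^{O(1)}M$.*

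*(ii) Route a given demand with at most twice the optimal congestion.*

**Theorem 5.6** *Let a polynomially scaled conic flow problem and a pair in $\mathcal N(\mu^0)$ be given. Then, with high probability, a strictly feasible pair with $x^Ts\le\epsilon$ is found in $M\log^{O(1)}M$ operations.*

**Proof:** By (3), $\mu^0\le4(x^0)^Ts^0/N$. So Theorem 5.1 gives $O(\log M)$ iterations. By Theorem 5.4 it suffices to supply, in each iteration, an approximator with $\ell,\beta=\log^{O(1)}M$ whose construction and procedure cost $M\log^{O(1)}M$.

Let $W_a$ be the part of $W$ belonging to arc $a$. Let $P_a$ be the orthogonal projection onto $\mathcal L_a=W_a\ker A_a$. On $\mathcal L_a$ we can write

$$\gamma_a^TW_a^{-1}u^a=\rho_a\,h_a^Tu^a,$$

with a unit vector $h_a\in\mathcal L_a$ and $\rho_a>0$. Then $u\in\mathcal L$ if and only if all $u^a\in\mathcal L_a$ and the flow $f_a(u)=\rho_ah_a^Tu^a$ is a circulation.

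By Lemma A.2, the numbers $\rho_a$ lie between $M^{-O(1)}$ and $M^{O(1)}$. Apply Lemma 5.5(i) with these capacities. For any $u\in\mathbf R^n$, let $d_u$ be the demand routed by $f(u)$. Define $Bu$ to consist of the entries

$$\frac{(I-P_a)u^a}{\sqrt D}\quad\text{for all arcs }a,\qquad \frac{d_u(U)}{\sqrt D\,\rho(\partial U)}\quad\text{for all }U\in\mathcal U.$$

This matrix vanishes on $\mathcal L$. Since $d_u(U)=\sum_{a\in\partial U}\pm\rho_ah_a^Tu^a$, all its rows have 1-norm at most 1. An arc belongs to $\partial U$ only if one of its ends is in $U$. So the columns have $\log^{O(1)}M$ nonzero entries.

It remains to give the procedure. Let $\delta=\|Bu\|_\infty$. Then

$$\|(I-P_a)u^a\|\le D\delta,\qquad |d_u(U)|\le\sqrt D\,\delta\,\rho(\partial U).$$

By Lemma 5.5 we can find a flow $f'$ that routes $d_u$ with congestion at most $\delta\log^{O(1)}M$. Put

$$u'^a=P_au^a-\frac{f'_a}{\rho_a}\,h_a.$$

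Then $u'^a\in\mathcal L_a$, and $f(u')=f(u)-f'$ is a circulation. Hence $u'\in\mathcal L$, and $\|u'-u\|_\infty\le\delta\log^{O(1)}M$.

A union bound over the iterations completes the proof. □

**Corollary 5.7** *A minimum-cost flow problem with $M$ arcs, whose capacities, costs and demands are integers of absolute value at most $M^{O(1)}$, can be solved exactly with high probability in $M\log^{O(1)}M$ operations.*

**Proof:** We may assume that the graph is connected, that the demands sum to zero, and that the capacities $p_a$ are positive. Let $c_a$ be the costs.

We use a standard initialization. Start from $f_a=p_a/2$. Join each node whose demand is not met to a new root, by a suitably directed arc whose capacity is twice the imbalance. Half-filling the new arcs then meets all demands. Give each new arc the cost $1+\sum_a|c_a|p_a$, where the sum is over the original arcs. An integral optimal flow then avoids the new arcs if and only if the original problem is feasible.

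In the enlarged graph use the variables $x^a=(f_a;\,p_a-f_a)\in\mathbf R^2_+$. Put $\mu^0=1+\max_a|c_a|p_a$ and

$$s^a=\left(\frac{2\mu^0}{p_a}+\max(c_a,0);\ \ \frac{2\mu^0}{p_a}+\max(-c_a,0)\right).$$

The two entries differ by $c_a$, so $s$ is dual feasible with zero node potentials. All products $x_is_i$ lie in $[\mu^0,\frac32\mu^0]$. Hence the pair is in $\mathcal N(\mu^0)$, and the problem is polynomially scaled for $\epsilon=\frac12$.

Theorem 5.6 yields a feasible flow whose cost is within $\frac12$ of the optimum. It can be rounded to an integral feasible flow of no greater cost in $O(M\log M)$ operations [10]. Since the costs are integers, that flow is optimal. □

## 6 Conclusions and remarks

We replaced the right-hand side of the kernel-function Newton system by a time average produced by a deterministic relaxation. This reduces the number of steps per large update from $O(\sqrt N\log N)$ to one. The single inequality (9) bounds the duality gap, the averaged infeasibility and the number of refreshes.

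The results have limits. The relaxation reads individual columns of a projection or of an approximator. So Theorem 5.1 does not bound the number of calls to a black-box linear solver. For a sparse problem without a good approximator, one of our iterations may cost much more than a sparse Newton step. The network bounds are randomized through Lemma 5.5, and their logarithmic factors are large.

Natural next steps are a finite-precision analysis and the construction of sparse approximators for other constraint structures. The method has not been tested numerically.

## A Some technical lemmas

**Lemma A.1** *Let $B$ have $n$ columns and no zero row, and let it satisfy Definition 5.3(ii). In $O(n\ell^2)$ operations one can construct a matrix $E$ with at most $n\ell^2$ columns, each with at most two nonzero entries, such that $C=(B\ \ E)$ satisfies $CC^T=\ell I$. The rows of $C$ have 1-norm at most $2\ell$, and its columns have 1-norm at most $\ell$.*

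**Proof:** For each column $p$ of $B$ and each pair of rows $i<i'$ in its support, append a column with $B_{ip}$ in row $i$ and $-B_{i'p}$ in row $i'$. This cancels the contribution of column $p$ to the inner product of those two rows. So the rows become orthogonal.

Each entry $B_{ip}$ now occurs, up to sign, at most $\ell$ times in row $i$. Hence that row has 1-norm at most $\ell$ and squared Euclidean norm $\nu_i\le\ell$. Append one more column for each row $i$, with the single entry $\sqrt{\ell-\nu_i}$ in that row.

Then $CC^T=\ell I$, and the rows have 1-norm at most $\ell+\sqrt\ell\le2\ell$. The bound for the columns follows from $|B_{ip}|\le1$ and $\ell\ge2$. Since $B$ has at most $n\ell$ rows, the number of new columns is at most $n\binom\ell2+n\ell\le n\ell^2$. □

**Lemma A.2** *Let $w_j=1$, $(x^0,s^0)\in\mathcal N(\mu^0)$ and $(x,s)\in\mathcal N(\mu)$, with $\mu\le\mu^0$. Let $\lambda$ be the smallest eigenvalue of $x^0$ and $s^0$, and put $R=4\tau N\mu^0/\lambda$. Then the scaling of $(x,s)$ satisfies $\|W^{\pm1}\|\le2R/\sqrt\mu$.*

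**Proof:** From $(x-x^0)^T(s-s^0)=0$ we get

$$\lambda\,e^T(x+s)\le x^Ts^0+s^Tx^0=x^Ts+(x^0)^Ts^0\le2\tau N\mu^0.$$

So $x\preceq Re$ and $s\preceq Re$. Together with $s\succeq\frac\mu4x^{-1}$, this implies $x\succeq\frac\mu{4R}e$ and $s\succeq\frac\mu{4R}e$.

Since $W^2$ preserves the order and maps $x$ to $s$,

$$W^2e\preceq\frac{4R}\mu\,s\preceq\frac{4R^2}\mu\,e.$$

Now (1) bounds $\|W\|$. Exchanging $x$ and $s$ bounds $\|W^{-1}\|$. □
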